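# A SHORT PROOF THAT ZERO STARM DISTANCE IS TASK EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two reward machines describe the same task in an environment if they rank all policies in the same way. STARM is a recently proposed pseudometric that vanishes exactly on such pairs. The existing proof of this fact rests on the classification of order-preserving transformations of Markovian rewards. We give a direct proof that needs no outside result. Changing the reference policy at a single history changes the return by an exact multiple of one advantage. Balancing two such changes shows that equivalent machines have proportional advantages, and the theorem follows. The same changes give the two-sided regret bounds for machines of bounded size, with explicit constants.

## 1 INTRODUCTION

In reinforcement learning, a task whose rewards depend on the past can be specified by a reward machine (RM), a finite automaton that reads events and emits rewards (Toro Icarte et al., 2018). Many machines specify the same task, so a useful comparison has to look past the automaton. Extending the STARC pseudometrics of Skalse et al. (2024), Anonymous (2026) define the STARM distance between two machines as the distance between their normalized advantage functions. Their main result, Theorem 1, says that STARM is a pseudometric and that it is zero precisely when the machines order all history-dependent policies identically.

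The hard direction passes from an ordering of policies to a numerical identity between advantages. The original proof moves to a product of the environment with both machines and invokes Theorem 2.6 of Skalse & Abate (2023), which contains the difficulty. That theorem supplies a scale, a shaping potential and a redistribution of rewards over successor states. The proof then removes the last two, and only the scale is kept.

We find the scale directly. A trajectory can return to a state many times, but it passes through a given history at most once. If we alter the reference policy only at history $h$, in the direction of action $a$, the return is therefore exactly affine in the size of the change. With a suitable parametrization, it moves by $\varepsilon A(p)$, where $A(p)$ is the advantage of $p=(h,a)$. Now take two pairs $p$ and $q$. A change of size $\varepsilon A_1(q)$ at $p$ and a change of size $\varepsilon A_1(p)$ at $q$ are tied under the first machine. If the second machine is equivalent, it must tie them too, so

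$$A_1(q)A_2(p)=A_1(p)A_2(q).$$

This is the required proportionality. The other direction is a telescoping sum.

We prove Theorem 1 at full strength in this way. We also derive the two further results of Anonymous (2026) that depend on the Markovian theory: the regret bounds (Proposition 1) and structural recovery (Theorem 2). We keep their numbering for these three statements. Appendix A discusses earlier work and the origin of each ingredient.

## 2 PRELIMINARIES

The definitions in this section follow Anonymous (2026).

**Setting.** The environment $\mathcal M$ has finite state and action sets $\mathcal S$ and $\mathcal A$, transition kernel $P$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$. States carry labels $L(s)\subseteq\mathcal P$, for a finite set $\mathcal P$ of propositions. A policy $\pi\in\Pi$ assigns an action distribution to each history $h_t=(s_0,a_0,\dots,a_{t-1},s_t)$. We write $\Pr_\pi(h)$ for the probability that the trajectory begins with $h$, and call $h$ *feasible* if this is positive for some $\pi$. A *decision* is a pair $p=(h,a)$ of a feasible history and an action.

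**Reward machines.** A machine $\mathcal R=(U,u_0,\delta,R)$ has a finite state set $U$ and starts in $u_0$. At step $t\ge1$ it moves to $u_t=\delta(u_{t-1},L(s_t))$ and pays $r_t=R(u_{t-1},L(s_t))\in\mathbb R$. The return of a policy is $J_{\mathcal R}(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r_{t+1}$. Objects belonging to a machine $\mathcal R_i$ carry the subscript $i$.

**Task equivalence and regret.** We write $\mathcal R_1\sim\mathcal R_2$ if

$$J_1(\pi)\le J_1(\pi')\iff J_2(\pi)\le J_2(\pi')\qquad\text{for all }\pi,\pi'\in\Pi.$$

With $\operatorname{rng}J_i=\sup_\Pi J_i-\inf_\Pi J_i$, the normalized worst-case regret is

$$\operatorname{Reg}(J_1,J_2)=\max_{(i,j)\in\{(1,2),(2,1)\}}\ \sup_{\substack{\pi,\pi'\in\Pi\\ J_j(\pi')\ge J_j(\pi)}}\frac{J_i(\pi)-J_i(\pi')}{\operatorname{rng}J_i},$$

where a fraction with zero denominator counts as zero.

**Advantages.** Fix a stationary reference policy with $\pi_{\rm ref}(a\mid s)>0$ for all $s$ and $a$. Let $V_{\mathcal R}(h_t)=\mathbb E_{\pi_{\rm ref}}[\sum_{k\ge0}\gamma^k r_{t+k+1}\mid h_t]$. The advantage of a decision is

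$$A_{\mathcal R}(h_t,a)=\mathbb E[\,r_{t+1}+\gamma V_{\mathcal R}(h_{t+1})\mid h_t,\ a_t=a\,]-V_{\mathcal R}(h_t).\tag{1}$$

Both functions are bounded. By the definition of $V_{\mathcal R}$, the advantage at each history has mean zero under $\pi_{\rm ref}$.

**The STARM distance.** The weights

$$\nu(h_t,a)=(1-\gamma)\,\gamma^t\Pr\nolimits_{\pi_{\rm ref}}(h_t)\,\pi_{\rm ref}(a\mid s_t)$$

are positive on every decision and sum to one. Let $\|\cdot\|$ be the norm of $L_2(\nu)$. Put $z_{\mathcal R}=A_{\mathcal R}/\|A_{\mathcal R}\|$, with the zero function normalized to zero. The distance is

$$d(\mathcal R_1,\mathcal R_2)=\|z_1-z_2\|.\tag{2}$$

## 3 COMPARING REWARD MACHINES ONE DECISION AT A TIME

We first characterize task equivalence by advantages, and then draw the consequences. The proofs are in Appendices B and C. Appendices B.1 and B.2 contain all that is needed for the main theorem.

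### 3.1 Environmental task equivalence

Let $p=(h_t,a)$ be a decision and let $|\varepsilon|\le\nu(p)$. The *deviation* $\pi_{p,\varepsilon}$ agrees with $\pi_{\rm ref}$ at every history except $h_t$, where

$$\pi_{p,\varepsilon}(\cdot\mid h_t)=(1-\lambda)\,\pi_{\rm ref}(\cdot\mid s_t)+\lambda\mathbf 1_a,\qquad \lambda=\frac{\varepsilon}{\gamma^t\Pr_{\pi_{\rm ref}}(h_t)}.$$

Here $\mathbf 1_a$ is the point mass at $a$. The entries sum to one, and they are nonnegative for either sign of $\varepsilon$ because $|\lambda|\le\pi_{\rm ref}(a\mid s_t)$. Thus $\pi_{p,\varepsilon}\in\Pi$. The construction does not involve the rewards, so the same deviation can be evaluated under both machines. Comparing deviations gives the following lemma.

**Lemma 1.** *$\mathcal R_1\sim\mathcal R_2$ if and only if $A_2=cA_1$ for some $c>0$.*

### 3.2 Quantitative comparison

Anonymous (2026) state their theorem for a finite formula, which we now recall. A feasible history $h$ determines a product state $x(h)=(s,u_1,u_2)$, listing the current states of the environment and of both machines. Let $X$ be the set of product states that arise in this way.

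Given $x(h)$ and the next action, the law of all later rewards under $\pi_{\rm ref}$ is independent of the rest of $h$. We may therefore write $V_i(x)$ and $A_i(x,a)$. On $X$, Equation 1 is the Value-Adjusted Levelling of Skalse et al. (2024). Define

$$\omega(x,a)=\sum_{h:\,x(h)=x}\nu(h,a),\qquad \|f\|_\omega^2=\sum_{x\in X,\ a\in\mathcal A}\omega(x,a)f(x,a)^2.$$

The finite formula, again with zero normalized to zero, is

$$\left\|\frac{A_1}{\|A_1\|_\omega}-\frac{A_2}{\|A_2\|_\omega}\right\|_\omega.\tag{3}$$

**Theorem 1** (Anonymous, 2026)**.** *Fix $\mathcal M$ and a full-support $\pi_{\rm ref}$. Expression 3 equals $d(\mathcal R_1,\mathcal R_2)$, the function $d$ is a pseudometric on reward machines, and*

$$d(\mathcal R_1,\mathcal R_2)=0\iff\mathcal R_1\sim\mathcal R_2.$$

*Hence $d$ induces a metric on task-equivalence classes.*

### 3.3 Regret guarantees

Deviations also measure how far two machines are from being equivalent. For machines of bounded size, it is enough to deviate at histories of bounded length. Set

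$$\theta_K=\min\{\nu(h_t,a):(h_t,a)\text{ is a decision with }t<|\mathcal S|K^2\},\qquad C_K=\frac1{(1-\gamma)\,\theta_K^{3/2}}.$$

The minimum is over finitely many positive numbers, and it depends only on $\mathcal M$, $\pi_{\rm ref}$ and $K$.

**Proposition 1.** *If $\mathcal R_1$ and $\mathcal R_2$ each have at most $K$ states, then*

$$\frac{d(\mathcal R_1,\mathcal R_2)}{4C_K}\le\operatorname{Reg}(J_1,J_2)\le C_K\,d(\mathcal R_1,\mathcal R_2).$$

Anonymous (2026) obtain the existence of such constants by applying the STARC soundness and completeness theorems to every possible product. Our proof uses neither theorem, and it exhibits the two policies that witness the lower bound.

### 3.4 Task equivalence and automaton structure

Suppose a machine self-loops on the empty label, meaning that $\delta(u,\emptyset)=u$ for all $u$. Its *deshaped* rewards are

$$R^\circ(u,\ell)=R(u,\ell)-\gamma\phi(\delta(u,\ell))+\phi(u),\qquad \phi(u)=\frac{R(u,\emptyset)}{\gamma-1}.$$

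Under three conditions stated in Appendix C, the task determines the deshaped machine up to renaming and scale. Lemma 1 makes the proof of this result self-contained as well.

**Theorem 2** (Anonymous, 2026)**.** *Let the dynamics be deterministic, and let $\mathcal R_1\sim\mathcal R_2$ both self-loop on the empty label. Assume reachability and distinguishability after deshaping, label coverage, and anchoring. Then some $c>0$ and some bijection $\psi:U_1\to U_2$ satisfy*

$$\psi(u_{0,1})=u_{0,2},\qquad \psi(\delta_1(u,\ell))=\delta_2(\psi(u),\ell),\qquad R_2^\circ(\psi(u),\ell)=cR_1^\circ(u,\ell)$$

*for all $u\in U_1$ and $\ell\in L(\mathcal S)\cup\{\emptyset\}$.*

## 4 DISCUSSION AND LIMITATIONS

Task equivalence is already visible among policies that differ from the reference policy at one history. The proof of Lemma 1 never uses the automata, so the lemma and the description of the zero set of Equation 2 hold for all bounded history-dependent rewards. Finite memory is needed only for the finite formula, the regret constants and the structural result.

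The argument relies on task equivalence being defined over history-dependent policies, as it is in Anonymous (2026). A stationary change acts at every visit to a state, and its effect on the return is generally nonlinear. To recover the stationary theorem of Skalse & Abate (2023), one would also need the standard reduction from history-dependent to stationary policies. The constants in Proposition 1 are not optimized, although some dependence on $K$ is necessary (Anonymous, 2026, Proposition 2). For Theorem 2, our contribution is limited to removing the outside theorem from its proof.

## AI USE STATEMENT

This manuscript, including its proofs, was written by a large language model.

## A RELATED WORK

**Reward comparison.** Ng et al. (1999) introduced potential shaping. Skalse & Abate (2023, Theorem 2.6) showed that two Markovian rewards order stationary policies identically exactly when they are related by shaping, positive scaling and successor-state redistribution. Both STARC (Skalse et al., 2024) and STARM (Anonymous, 2026) take this classification as an input. Our upper regret bound follows the pattern used for EPIC (Gleave et al., 2021) and STARC, in which closeness of standardized rewards gives uniform closeness of returns.

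**Policy orderings.** The closest earlier argument we know is in Skalse et al. (2022, Section 5.1). They treat stationary policies through the geometry of occupancy measures, and observe that non-stationary policies allow a shorter argument, which compares each policy with lotteries between a best and a worst one. This is the calibration behind the uniqueness of expected utility (von Neumann & Morgenstern, 1947), and it leads to an affine relation between returns.

A proof of Theorem 1 along that route needs two more steps. Lotteries over policies must be realized as policies (Kuhn, 1953). The affine relation must then be turned into a statement about each decision, for instance through a characterization of rewards with constant return such as that of Jenner et al. (2022, Proposition 16). We borrow the idea of calibrating by ties. Applied to two deviations, it gives the identity at each decision immediately, with no extremal policies, lotteries over policies or occupancy geometry.

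**Local policy changes.** Equation 4 below is the performance difference identity of Kakade & Langford (2002), who also study mixture updates of a policy. Equation 5 is a special case, and can be read as the policy gradient theorem (Sutton et al., 2000) in a situation where the first-order term is exact. Updates at a single state that cannot be revisited also appear in Oren et al. (2026, Appendix B.3). We claim no novelty for either identity. What we add is their use to obtain Lemma 1 by cross-multiplication, and its quantitative form in Proposition 1.

## B PROOFS

### B.1 Proof of Lemma 1

*Proof.* For any machine and policy, Equation 1 gives $\mathbb E_\pi A(h_t,a_t)=\mathbb E_\pi[r_{t+1}+\gamma V(h_{t+1})-V(h_t)]$. Multiply by $\gamma^t$ and sum over $t$. Since $V$ is bounded, the value terms telescope to $-\mathbb E\,V(h_0)=-J(\pi_{\rm ref})$, so

$$J(\pi)-J(\pi_{\rm ref})=\mathbb E_\pi\sum_{t\ge0}\gamma^tA(h_t,a_t).\tag{4}$$

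Hence $A_2=cA_1$ with $c>0$ implies $\mathcal R_1\sim\mathcal R_2$.

For the converse, apply Equation 4 to a deviation at $p=(h_t,a)$. The mean advantage under this policy is $\lambda A(p)$ at $h_t$ and zero at every other history. The probability of reaching $h_t$ is still $\Pr_{\pi_{\rm ref}}(h_t)$. By the choice of $\lambda$, every machine satisfies

$$J(\pi_{p,\varepsilon})-J(\pi_{\rm ref})=\varepsilon A(p).\tag{5}$$

Now assume $\mathcal R_1\sim\mathcal R_2$. Comparing $\pi_{p,\varepsilon}$ with $\pi_{\rm ref}$ shows that $\operatorname{sgn}A_1(p)=\operatorname{sgn}A_2(p)$ for every decision $p$. If $A_1=0$, then $A_2=0$ and we take $c=1$. Otherwise fix $q$ with $A_1(q)\ne0$, so that $c=A_2(q)/A_1(q)>0$. For any $p$ and sufficiently small $\varepsilon>0$, the policies

$$\pi_{p,\ \varepsilon A_1(q)}\qquad\text{and}\qquad\pi_{q,\ \varepsilon A_1(p)}$$

have equal $J_1$ by Equation 5. They therefore have equal $J_2$, which says that $A_1(q)A_2(p)=A_1(p)A_2(q)$. Thus $A_2(p)=cA_1(p)$. □

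### B.2 Proof of Theorem 1

*Proof.* If $f(h,a)$ depends on $h$ only through $x(h)$, collecting terms with the same product state gives $\|f\|=\|f\|_\omega$. Taking $f=A_1$, $f=A_2$ and $f=z_1-z_2$ shows that Expression 3 equals $d$.

Equation 2 is a norm distance between the images of the machines under the single map $\mathcal R\mapsto z_{\mathcal R}$, so it is a pseudometric. As $\nu$ is positive on every decision, $d=0$ means that $z_1=z_2$ everywhere. This holds exactly when $A_2=cA_1$ for some $c>0$, including when both are zero. By Lemma 1, that is equivalent to $\mathcal R_1\sim\mathcal R_2$. The map $[\mathcal R]\mapsto z_{\mathcal R}$ is thus well defined and injective, and $d$ is a metric on classes. □

### B.3 Proof of Proposition 1

*Proof.* Write $\theta=\theta_K$ and $B=1/((1-\gamma)\sqrt\theta)$, so that $C_K=B/\theta\ge1$. Call a decision $(h_t,a)$ *short* if $t<|\mathcal S|K^2$. A shortest feasible history reaching a given $x\in X$ repeats no product state, so its length is less than $|X|\le|\mathcal S|K^2$. Every linear combination $f$ of $z_1$ and $z_2$ therefore attains $\|f\|_\infty=\max|f|$ at a short decision. That decision has weight at least $\theta$, so

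$$\|f\|\le\|f\|_\infty\le\|f\|/\sqrt\theta.\tag{6}$$

Let $G_i(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tz_i(h_t,a_t)$. Equation 4 gives $J_i=J_i(\pi_{\rm ref})+\|A_i\|G_i$, and both $J_i$ and $G_i$ are constant if $A_i=0$. Hence $\operatorname{Reg}(J_1,J_2)=\operatorname{Reg}(G_1,G_2)$. Equation 6 gives

$$|G_i|\le B,\qquad |G_1-G_2|\le Bd.$$

Equation 5 gives $G_i(\pi_{p,\varepsilon})=\varepsilon z_i(p)$ whenever $p$ is short and $|\varepsilon|\le\theta$. If $z_i\neq0$, then $\|z_i\|_\infty\ge1$, and taking $\varepsilon=\pm\theta$ at a short maximizer of $|z_i|$ shows that

$$2\theta\le\operatorname{rng}G_i\le2B.\tag{7}$$

*Upper bound.* If $G_j(\pi')\ge G_j(\pi)$, then

$$G_i(\pi)-G_i(\pi')\le G_j(\pi)-G_j(\pi')+2Bd\le2Bd.$$

A regret term with $z_i=0$ is zero. By Equation 7, any other term is at most $2Bd/(2\theta)=C_Kd$.

*Lower bound.* If $z_1=z_2=0$, then $d=0$. If exactly one of them is zero, that machine permits every change of policy, and $\operatorname{Reg}=1=d$. We may therefore assume $\|z_1\|=\|z_2\|=1$.

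Choose a short $q$ maximizing $|z_2|$. Put $c=\max\{0,\,z_1(q)/z_2(q)\}$ and $f=z_1-cz_2$. Since $|1-c|=\big|\|z_1\|-\|cz_2\|\big|\le\|f\|$, we have

$$d\le\|f\|+|1-c|\le2\|f\|\le2\|f\|_\infty.$$

So there are a short $p$ and $\varepsilon\in\{-\theta,\theta\}$ with $\varepsilon f(p)\ge\theta d/2$. Set

$$\eta=\begin{cases}\varepsilon\,z_2(p)/z_2(q),&c>0,\\ \theta\operatorname{sgn}z_2(q),&c=0.\end{cases}$$

Then $|\eta|\le\theta$, and

$$\eta z_2(q)\ge\varepsilon z_2(p),\qquad \varepsilon z_1(p)-\eta z_1(q)\ge\varepsilon f(p).$$

Indeed, for $c>0$ both are equalities. For $c=0$ they follow from $\eta z_2(q)=\theta\|z_2\|_\infty$ and $\eta z_1(q)\le0$. Switching from $\pi_{p,\varepsilon}$ to $\pi_{q,\eta}$ therefore does not decrease $G_2$, and it decreases $G_1$ by at least $\theta d/2$. By Equation 7, $\operatorname{Reg}\ge\theta d/(4B)=d/(4C_K)$. □

## C STRUCTURAL RESULTS

### C.1 The conditions

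These are the hypotheses of Anonymous (2026, Appendix C.1). Let $W$ be the projection of $X$ to $U_1\times U_2$. A label is *realizable at* $w\in W$ if some product transition out of a state $(s,w)\in X$ emits it.

**Reachability and distinguishability after deshaping.** In each deshaped machine, words over $L(\mathcal S)$ lead from the initial state to every state. Any two distinct states output different reward sequences on some such word.

**Label coverage.** At each $w\in W$, all nonempty labels in $L(\mathcal S)$ are realizable.

**Anchoring.** For $w\in W$, consider the directed graph whose vertices are the states $(s,w)\in X$ with $L(s)=\emptyset$ and whose edges are the transitions between them. A state $(s,w)\in X$ is *anchored* if it belongs to, or can enter in one step, a weakly connected component of this graph that contains a directed cycle. Each label realizable at $w$ must be realized there by a transition between anchored states.

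### C.2 Proof of Theorem 2

Once Equation 8 is established, we follow the argument of Anonymous (2026).

*Proof.* Deshaping makes $R^\circ(u,\emptyset)=0$, and by telescoping it adds the constant $\phi(u_0)$ to every return. The deshaped machines are thus equivalent, and Lemma 1 gives $A_2^\circ=cA_1^\circ$ with $c>0$. Put $\Phi=cV_1^\circ-V_2^\circ$ on $X$. As the dynamics are deterministic, Equation 1 gives

$$R_2^\circ(u_2,\ell)-cR_1^\circ(u_1,\ell)=\gamma\Phi(x')-\Phi(x)\tag{8}$$

for every transition from $x=(s,u_1,u_2)\in X$ to $x'$ that emits $\ell$.

For $\ell=\emptyset$ this reads $\Phi(x)=\gamma\Phi(x')$. Since $0<\gamma<1$, the function $\Phi$ is zero on every empty-label cycle, and it is zero at one end of an empty-label transition exactly when it is zero at the other. So $\Phi$ vanishes at all anchored states.

Let $(u_1,u_2)\in W$ and let $\ell\in L(\mathcal S)$ be nonempty. Coverage and anchoring provide a transition between anchored states that realizes $\ell$ at $(u_1,u_2)$. Its endpoint and Equation 8 show that

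$$(\delta_1(u_1,\ell),\delta_2(u_2,\ell))\in W,\qquad R_2^\circ(u_2,\ell)=cR_1^\circ(u_1,\ell).\tag{9}$$

Both statements also hold for $\ell=\emptyset$, where the machines stay in place and pay zero.

The set $W$ contains the initial pair. By Equation 9 and reachability, every state of either machine has a partner in $W$. Iterating Equation 9 shows that, on every word, the reward sequences of two partners agree up to the factor $c$. Two partners of the same state therefore have identical outputs, and they coincide by distinguishability. Hence $W$ is the graph of a bijection $\psi$ that matches the initial states, and Equation 9 gives the other two identities. □
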